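# One Ternary Rule Is Enough: Hereditary Query Rewritability without Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theory of existential rules is *hereditary BDD* if each of its subsets admits first order query rewriting. Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph conjectured that connected hereditary BDD theories are bounded-degree local. Over instances of bounded degree, every answer would then depend on a number of facts linear in the size of the query. We refute this. For every computable $f$ we build a **single** connected BDD rule, over one ternary relation, under which queries of size $O(n)$ have answers that need $f(n)$ facts of an instance of degree at most 6. The arity cannot be lowered, and computability cannot be dropped. We also show that every connected constant-free BDD theory is simulated, on connected non-Boolean queries, by a hereditary BDD theory of two rules of larger arity.

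## 1 Introduction

We are given a database instance $\mathbb D$, a finite theory $\mathcal T$ of tuple generating dependencies (*rules*), and a conjunctive query $\phi$. The answers to $\phi$ entailed by $\mathbb D$ and $\mathcal T$ are those true in the chase $Ch(\mathcal T,\mathbb D)$, which is usually infinite.

**Rewritability.** A theory has the *Bounded Derivation Depth* property (is BDD) if each query can be rewritten into a union of conjunctive queries to be evaluated directly on $\mathbb D$. Equivalently, each answer has a *support*, a subset of $\mathbb D$ which already entails it, whose size is bounded in terms of the query alone.

**Locality.** Ostropolski-Nalewaja, Marcinkowski, Carral and Rudolph [1] asked how large supports can be for a fixed BDD theory. They introduced *local* theories, whose supports are linear in the query, and *bounded-degree local* (bd-local) theories, whose supports are linear over instances of bounded degree. They proved that single-head BDD theories over binary signatures are local.

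They also found BDD theories which are not bd-local. One of these, $\mathcal T_d$, needs exponential supports. For each $K$ they outline a theory which needs $(K-1)$-fold exponential supports, with a number of rules growing with $K$. We know of no larger published lower bound for a fixed theory.

**The heredity conjecture.** In these examples some rules run an unbounded recursion and other rules hide it from queries. If the hiding rules are deleted, BDD is lost. Classes such as linear or sticky theories behave differently, since they are closed under deleting rules. Call a theory *hereditary BDD* if all its subsets are BDD. Section 9 of [1] conjectures, under that paper's standing assumption that rule bodies are connected, that every hereditary BDD theory is bd-local. This would limit the power of every class of connected BDD theories that is closed under subsets.

**Theories with few rules.** A BDD theory with one rule is hereditary BDD, so one may try to pack a complicated theory into one rule. Such encodings are known for Datalog [5], for Horn clauses [6] and for existential rules [7]. They preserve entailment on specially prepared inputs. BDD, however, concerns *all* instances and *all* queries, including those which ignore the encoding. Some normalizations do preserve BDD [8, 9], but they do not reduce the number of rules.

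**This paper.**

(1) We refute the conjecture by a rule with three atoms in its body (Section 3). This rule still has linear supports.

(2) Our main result is that no computable bound can replace the conjectured linear one. This holds for one connected rule over one ternary relation, on instances of degree at most 6 (Theorem 1, Sections 4–7). The number of rules, the arity and the class of growth rates are all optimal.

(3) We show that every connected constant-free BDD theory is simulated, on connected non-Boolean queries, by a hereditary BDD theory of two single-head rules of larger arity (Theorem 2, Section 8, with the proof in the Appendix). In consequence, the chase of a hereditary BDD theory can shrink distances exponentially. We do not know whether one connected single-head BDD rule can do that.

## 2 Preliminaries

**Queries and rules.** An *instance* is a finite set of facts over constants. Relations have positive arity. Distance and degree refer to the Gaifman graph. The size $|\phi|$ of a conjunctive query (CQ) is its number of atoms.

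A *rule* has the form $\beta(\bar x,\bar y)\Rightarrow\exists\bar z\,\alpha(\bar y,\bar z)$ and contains no constants. Its head $\alpha$ is a single atom unless we say otherwise. A query is *connected* if its Gaifman graph is. A rule is connected if its body is, and a theory is connected if all its rules are.

**The chase.** As in [1] we use the semi-oblivious Skolem chase. We have $Ch_0(\mathcal T,\mathbb D)=\mathbb D$, and $Ch_{i+1}$ adds to $Ch_i$ the heads of all rules under all matches of their bodies. Existential variables become Skolem terms over the values of $\bar y$, called *nulls*. The union of the stages is $Ch(\mathcal T,\mathbb D)$. It is a model of $\mathcal T$, and every homomorphism from $\mathbb D$ to a model of $\mathcal T$ extends to it.

**BDD and supports.** A theory $\mathcal T$ is *BDD* if for each CQ $\phi(\bar y)$ there is $i$ such that $Ch(\mathcal T,\mathbb D)\models\phi(\bar a)$ implies $Ch_i(\mathcal T,\mathbb D)\models\phi(\bar a)$, for all $\mathbb D$ and all tuples $\bar a$ over $dom(\mathbb D)$. This is equivalent to rewritability into unions of CQs [2, 3]. A *support* of $\phi(\bar a)$ in $\mathbb D$ is a set $\mathbb D'\subseteq\mathbb D$ with $Ch(\mathcal T,\mathbb D')\models\phi(\bar a)$.

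**Observation 1.** *$\mathcal T$ is BDD if and only if for each $\phi$ there is $s$ such that every entailed answer to $\phi$, in every instance, has a support of at most $s$ facts.*

Indeed, the image of a disjunct of a rewriting is a support. Conversely, there are finitely many supports of size at most $s$ up to renaming, and together they form a rewriting.

**Locality.** Following [1], $\mathcal T$ is *bd-local* if for each $k$ there is $l$ such that, whenever $\mathbb D$ has degree at most $k$, each atom of $Ch(\mathcal T,\mathbb D)$ lies in the chase of at most $l$ facts of $\mathbb D$. It is *local* if one $l$ works for all instances. It is *distancing* if there is $c$ such that $dist_{\mathbb D}(a,b)\le c\cdot dist_{Ch(\mathcal T,\mathbb D)}(a,b)$ for all $\mathbb D$ and all $a,b\in dom(\mathbb D)$.

**Observation 2.** *For a bd-local theory and instances of degree at most $k$, each entailed answer to $\phi$ has a support of at most $l\,|\phi|$ facts.*

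## 3 A small counterexample

The following rule adapts the two-rule theory $\mathcal T_c$ of [1, Section 9]. The last atom of its body does the job of the hiding rule.

**Example 3.** *This rule is BDD, and hence hereditary BDD, but it is not bd-local:*
$$R(x,u,v),\ E(x,y),\ R(y,s,t)\ \Rightarrow\ \exists w\ R(y,v,w).$$

*Proof.* Write the nulls as $g(y,v)$. Take the facts $R(a_i,a_i,a_i)$ for $0\le i\le m$ and $E(a_{i-1},a_i)$ for $1\le i\le m$. This instance has degree at most 2. Its chase contains the term $g(a_m,\dots g(a_1,a_0)\dots)$, which mentions all the constants. So the rule is not bd-local.

Now let $\mathbb D$ be arbitrary. By the last body atom, if $y$ is the first argument of an $R$-atom of the chase, then $\mathbb D$ contains some fact $R(y,s_y,t_y)$. Given a match of $\phi$, let $K$ be the set of nulls occurring as third arguments in its image. Define $\tau$ to fix constants, and put $\tau(g(y,v))=g(y,\tau(v))$ if $g(y,v)\in K$, and $\tau(g(y,v))=t_y$ otherwise.

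We claim that for each atom $R(x,u,v)$ of the chase, some atom $R(x,\cdot,\tau(v))$ appears by the stage equal to the height of $\tau(v)$. If $v\notin K$, such an atom is in $\mathbb D$. If $v\in K$, then $R(x,u,v)$ was derived from some $R(x',u',u)$ and $E(x',x)$. Induction gives $R(x',\cdot,\tau(u))$, and one more step gives $R(x,\tau(u),\tau(v))$.

Hence $\tau$ moves the match into $Ch_{|\phi|}$. ∎

This proof keeps the part of a term that the query sees and replaces the rest by constants. We will do the same for a much more powerful rule.

## 4 One rule with arbitrarily large supports

**Theorem 1.** *For every computable $f:\mathbb N\to\mathbb N$ there is a connected rule $\rho$, with head $\exists z\,P(x,y,z)$ and with no relation other than $P$, such that:*

**(A)** *The theory $\{\rho\}$ is BDD, and hence hereditary BDD.*

**(B)** *For each $n\ge1$ there are a CQ $\phi_n(y)$ of size $O(n)$, an instance $\mathbb D_n$ of degree at most 6 and a constant $d_0$ such that $Ch(\{\rho\},\mathbb D_n)\models\phi_n(d_0)$, and every support of $\phi_n(d_0)$ in $\mathbb D_n$ has at least $f(n)$ facts.*

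The constant in $O(n)$ depends on $f$. By (B), every rewriting of $\phi_n$ into a union of CQs has a disjunct with at least $f(n)$ atoms. By Observation 2, already for $f(n)=n^2$ no bd-local theory gives the same answers as $\rho$.

The theorem is sharp in two respects. Over binary signatures BDD theories are local [1, Theorem 3], so their supports are linear. And rewritings for a BDD theory can be computed [4], so its supports are always bounded by a computable function of $|\phi|$.

**Sweeping machines.** The rule $\rho$ will simulate a machine of the following kind.

**Definition 4.** A *sweeping machine* has a finite set $S$ of states, a finite alphabet $\Gamma$ containing a blank $\square$, and an end marker $\#\notin\Gamma$. Elements of $\Gamma\cup\{\#\}$ are *letters*. A *configuration* is a triple $(\sigma,u,v)$, where $\sigma\in S$ and $u,v$ are finite words of letters. A partial function $\delta$ specifies two kinds of steps:

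- an *ordinary step* $(\sigma,au,v)\to(\sigma',u,a'v)$, where $a,a'\in\Gamma$ and $\delta(\sigma,a)=(\sigma',a')$;
- a *turn* $(\sigma,\#u,v)\to(\sigma',\square v,\#)$, where $\delta(\sigma,\#)=\sigma'$.

The machine is *mortal* if the run from every configuration is finite.

We need mortality because a query can describe any configuration. That computations can be made to halt from all configurations goes back to Davis [10]. We include a proof for our model.

**Lemma 5.** *For every computable $f$ there is a mortal sweeping machine, with a state $\sigma_0$ and a letter $\iota\in\Gamma$, whose run from $(\sigma_0,\square\iota^n\#,\#)$ makes at least $f(n)$ turns.*

*Proof.* Let $M_0$ be a counter machine which, on each input $n$, halts after at least $f(n)$ steps. Build a counter machine $M$ with additional counters *input*, *budget*, *clock*, and one used for copying. It repeats the following round.

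1. Clear all counters except *input* and *budget*, and increment *budget*.
2. Copy *input* to the input counter of $M_0$, and copy *budget* to *clock*.
3. Run $M_0$ from its first instruction, decrementing *clock* at each step. If $M_0$ halts, halt. If *clock* runs out, begin a new round.

From any configuration, $M$ halts or reaches the beginning of a round. From then on each round preserves *input* and increases *budget*, so $M$ halts. Started at a round with *input* equal to $n$, it makes at least $f(n)$ steps.

Suppose $M$ has $r$ counters. Let $\Gamma=\{0,1\}^r$, let $\square$ be the zero vector, and let $\iota$ be the unit vector of *input*. A word over $\Gamma$ encodes the counter values given by the sum of its letters.

A state consists of an instruction of $M$ and a bit saying whether it has been performed. To increment counter $i$, the machine changes the first 0 that it reads in coordinate $i$ to 1. To test and decrement, it changes the first 1 to 0, if there is one. All other letters are copied. At $\#$ it passes to the appropriate next instruction and resets the bit. The halting instruction has no steps. Let $\sigma_0$ be the first instruction of a round, not yet performed.

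Every run stops or makes a turn, reaching some $(\sigma,\square v,\#)$. If $v$ contains no $\#$, the run stops before another turn. Otherwise each further sweep performs one instruction of $M$ on the counters encoded before the first $\#$. The leading blank makes increments possible. Both claims follow. ∎

**We fix this machine until the end of Section 7.**

## 5 The rule

**Paths and fields.** Read $P(x,y,z)$ as two edges: one labelled 0 from $z$ to $x$, and one labelled 1 from $z$ to $y$. For $\pi\in\{0,1\}^*$ write $c\xrightarrow{\pi}c'$, or say that $\pi$ *leads* from $c$ to $c'$, if there is a path from $c$ to $c'$ with label $\pi$. This is a CQ. An element $c$ *satisfies the equation* $\pi\approx\pi'$ if $\pi$ and $\pi'$ lead from $c$ to a common element. This is a CQ too.

*Field number $i$* is the word $0^{i-1}1$. States and letters are jointly called *flags*. We use the following pairwise different fields:

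- $\mathsf t$ (tail), which is field 1;
- $\mathsf o$ (the other word), $\mathsf p$ (the pushed cell), $\mathsf w$ (a walker on the database) and $\mathsf e$;
- for each flag $F$, a field also called $F$;
- fields $\mathsf b_\gamma$ and $\mathsf m_\gamma$ for each *call* $\gamma$.

A call is a tuple $(\sigma,a,F,\pi)$. Its meaning is that where $\sigma$ meets $a$, the flag $F$ must hold at the end of the path $\pi$. The calls are:

- $(\sigma,a,\sigma',\mathsf t)$ and $(\sigma,a,a',\mathsf p)$, whenever $\delta(\sigma,a)=(\sigma',a')$;
- $(\sigma,\#,\sigma',\mathsf p)$, $(\sigma,\#,\square,\mathsf p)$ and $(\sigma,\#,\#,\mathsf{po})$, whenever $\delta(\sigma,\#)=\sigma'$.

Number all these fields $1,\dots,L$, and let $\star$ be field $L+1$. Give the letters distinct positive numbers $\nu(a)$.

**Definition 6.** For a flag $F$, the CQ $\psi_F(c)$ says that $c$ satisfies all the equations of $F$. The equations of a state $\sigma$ are
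$$\mathsf{pt}\approx\mathsf o,\qquad \mathsf{to}\approx\mathsf p,\qquad \mathsf{tw}\approx\mathsf w,\qquad \mathsf{pw}\approx\mathsf{wt},\tag{S1}$$
$$\mathsf b_\gamma\approx\pi\quad\text{for each call }\gamma=(\sigma,a,F,\pi).\tag{S2}$$
The equations of a letter $a$ are
$$\mathsf e\,\mathsf t^{\nu(a)}\approx\mathsf t,\tag{L1}$$
$$\mathsf b_\gamma\approx\mathsf m_\gamma\star F\quad\text{for each call }\gamma=(\sigma,a,F,\pi).\tag{L2}$$
Let $Check(r)$ be the conjunction, over all flags $F$, of $\exists c\,\big(r\xrightarrow{F}c\wedge\psi_F(c)\big)$.

**Definition 7.** The rule $\rho$ is
$$x\xrightarrow{0^L}h,\quad y\xrightarrow{0^{L+1}}h,\quad P(h,h,h),\quad x\xrightarrow{0^{L-1}1}r,\quad Check(r)\ \ \Rightarrow\ \ \exists z\,P(x,y,z).$$

Its body is connected. From now on we write $Ch(\mathbb D)$ for $Ch(\{\rho\},\mathbb D)$.

*Comment.* The rule enforces $\psi_F$ only at the end of a path $\star F$. Neither (S2) nor (L2) alone forces anything interesting to sit there. Together they force the end of $\pi$ to sit there. Obtaining a conjunction from the transitivity of equality is an idea familiar from the P-completeness of unification [11]. Unused positions will be filled with loops, which act as dummies, like the loop of $\mathcal T_d$ in [1].

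**Which terms does the chase contain?** Write $[x,y]$ for the null created from $x$ and $y$. We evaluate paths in the structure consisting of $\mathbb D$ and of the atoms $P(x,y,[x,y])$ for *all* terms $x,y$ over $dom(\mathbb D)$. From a term of the chase, this structure and the chase have the same outgoing paths.

A *loop* is a term $h$ with $P(h,h,h)$. A *home* of $c$ is a loop to which $0^{L+1}$ leads from $c$. Call $z=[x,y]$ *admissible* if:

- **(H)** $z$ and $y$ have a common home, and
- **(C)** $\star$ leads from $z$ to a term satisfying $Check$.

This just says that $x,y$ satisfy the body of $\rho$. The body only follows edges out of $x$ and $y$, so induction on height gives:

**Observation 8.** *A null occurs in $Ch(\mathbb D)$ if and only if all its non-constant subterms, itself included, are admissible. Such a null of height $i$ occurs in $Ch_i(\mathbb D)$.*

Every null is, in exactly one way, a *list*
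$$\langle y_1,\dots,y_k;d\rangle=[\langle y_2,\dots,y_k;d\rangle,\,y_1],$$
where $\langle\,;d\rangle$ is the constant $d$. We call $k$ its *length*, $d$ its *base*, $y_i$ its *entry in field $i$*, and the lists $\langle y_i,\dots,y_k;d\rangle$ its *suffixes*. The next observation is immediate from the definitions.

**Observation 9.**

1. *A loop is a constant. It is its own home, and it satisfies $Check$ and every $\psi_F$.*
2. *A list longer than $L+1$ has no home, so it is not in the chase.*
3. *The homes of a list depend only on its length and base. They are also homes of all its suffixes.*
4. *From a list of length $k$, a field $i\le k$ leads only to $y_i$. A field $i>k$ leads only to constants, and these depend only on the length and base.*

## 6 Proof of Theorem 1 (B). A long walk

For a configuration $C=(\sigma,u,v)$ with $u,v$ nonempty, let $Rep_C(c,y)$ be the CQ which says that:

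- $\psi_\sigma(c)$ holds and $c\xrightarrow{\mathsf w}y$;
- some $\mathsf t$-path starting at $c$ visits elements satisfying $\psi_{u_1},\psi_{u_2},\dots$, in this order, the first being $c$;
- the same holds for $v$, starting at an element to which $\mathsf o$ leads from $c$.

Let $C_0=(\sigma_0,\square\iota^n\#,\#)$ and $\phi_n(y)=\exists c\,Rep_{C_0}(c,y)$. This query has size $O(n)$.

Let $N\ge f(n)$ be the number of turns in the run from $C_0$. The instance $\mathbb D_n$ consists of the facts
$$P(h_j,h_j,h_j)\quad\text{and}\quad P(h_i,d_{j+1},d_j),\qquad\text{for }0\le i\le j\le N+3,\ \ j-i\le2.$$
The neighbours of $d_j$ are among $d_{j-1},d_{j+1},h_{j-3},\dots,h_j$. Those of $h_i$ are among $d_i,\dots,d_{i+3}$. So the degree is at most 6.

**Lemma 10.** $Ch(\mathbb D_n)\models\phi_n(d_0)$.

*Proof.* We build the run out of lists. Let $\ell_j=n+j+1$. There will be a *cell* $c_{j,i}$ in *row* $j$ for all $0\le j\le N+2$ and $0\le i\le\ell_j+1$.

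Consider the configuration reached after $j$ turns and $i$ further ordinary steps. We say that $c_{j,i}$ *carries* its state, that $c_{j,i},\dots,c_{j,\ell_j}$ carry the letters of its first word, and that $c_{j+1,\ell_j+1-i},\dots,c_{j+1,\ell_j+1}$ carry the letters of its second word. Over the whole run, each cell carries at most one state and at most one letter.

Define the cells by decreasing $j$, and within a row by decreasing $i$. The cell $c_{j,i}$ is a list of length $L$ with base $d_j$ and with the following entries.

- In $\mathsf t$, $\mathsf o$ and $\mathsf p$ it has $c_{j,i+1}$, $c_{j+1,\ell_j+1-i}$ and $c_{j+1,\ell_j-i}$ respectively, whenever these cells exist. In $\mathsf w$ it has $d_j$.
- If it carries a letter $a$, then in $\mathsf e$ it has the result of applying $y\mapsto\langle y;d_j\rangle$ to $c_{j,i+1}$ exactly $\nu(a)$ times.
- Let $\gamma=(\sigma,a,F,\pi)$ be a call, and suppose the cell carries $\sigma$. Then $j\le N$ and $i\le\ell_j$, so $\pi$ leads to a cell $c'$. The entry in $\mathsf b_\gamma$ is $c'$.
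- If in this situation the cell also carries $a$, then its entry in $\mathsf m_\gamma$ is the list $\langle h_j,\dots,h_j,r;h_j\rangle$ of length $L+1$. Here $r$ has length $L$, base $h_j$, entry $c'$ in $F$, and $h_j$ in all other fields.
- Every entry not specified above is $h_j$.

*A cell carrying a flag $F$ satisfies $\psi_F$.* Equations (S1) follow by comparing indices, using $d_j\xrightarrow{\mathsf t}d_{j+1}$ for the last one. Equations (S2) and (L1) hold by construction. In (L2) both sides lead to $c'$ if the cell carries $\sigma$, and to $h_j$ otherwise.

*Condition (H).* The loop $h_j$ is a home of $d_j$ and of all cells in rows $j$, $j+1$ and $j+2$. So it is a home of every list built for row $j$, of its suffixes, and of its entries.

*Condition (C).* From a suffix of length at most $L$ of a list built for row $j$, the field $\star$ leads to $h_j$ or to $d_{j+1}$. The latter satisfies $Check$, because every flag field leads from it to the loop $h_{j+1}$. For a list of length $L+1$ we need $Check(r)$, and so $\psi_F(c')$. By the definition of calls, if a cell carries $\sigma$ and $a$ then $c'$ carries $F$, so this holds.

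By Observation 8 all cells are in the chase, and $Rep_{C_0}(c_{0,0},d_0)$ holds there. ∎

**Lemma 11.** *For each $k<N$, every support of $\phi_n(d_0)$ in $\mathbb D_n$ contains a fact with third argument $d_k$.*

*Proof.* For $k=0$ this is clear. Suppose a support has no such fact for some $k\geq 1$. Fix $d_0,\dots,d_k$ and send all other constants to one constant $h$. This maps the support homomorphically to
$$\mathbb P=\{P(h,h,h)\}\cup\{P(h,d_{j+1},d_j):j<k\}.$$
Hence $Ch(\mathbb P)\models\phi_n(d_0)$.

In $Ch(\mathbb P)$ each word leads from each term to at most one term. Moreover, $s\xrightarrow{\star F}c'$ implies $\psi_F(c')$. For a null $s$ this is (C). For a constant $s$ we have $c'=h$, because $\star$ begins with 0. So, by (S2) and (L2), if $\psi_\sigma(c)$ and $\psi_a(c)$ hold and $(\sigma,a,F,\pi)$ is a call, then $\pi$ leads from $c$ to a term satisfying $\psi_F$.

Now assume $Rep_C(c,d)$, where $C\to C'$ is a step of the run. The calls and (S1) give the following.

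- For an ordinary step, $Rep_{C'}(c',d)$ holds, where $c\xrightarrow{\mathsf t}c'$.
- For a turn, $Rep_{C'}(c',d')$ holds, where $c\xrightarrow{\mathsf p}c'$ and $d\xrightarrow{\mathsf t}d'$.

Thus a $\mathsf t$-path of length $N$ starts at $d_0$. But in $Ch(\mathbb P)$ the only such path stops at $d_k$, and $k<N$. ∎

Lemmas 10 and 11 prove claim (B).

## 7 Proof of Theorem 1 (A). Marks and pruning

Fix an arbitrary instance $\mathbb D$. A match of an arbitrary query can describe many configurations at once. They may be incomplete, share cells, or continue into $\mathbb D$. We first bound the set of flags that such a match forces, and then cut away everything else.

### 7.1 Marks

Let $c$ be a null of $Ch(\mathbb D)$ and let $\pi$ be a word of fields. Let $c.\pi$ be the null to which $\pi$ leads from $c$, or $\bot$ if there is none. Put $\bot.\pi=\bot$.

Edges from constants lead only to constants. So a path ending in a null visits only nulls, and it is the only path from its starting point with its label. Therefore $(c.\pi).\pi'=c.\pi\pi'$. Also, if $c$ satisfies $\pi\approx\pi'$ then $c.\pi=c.\pi'$.

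A *mark* is a pair $(F,c)$, where $F$ is a flag, $c$ is a null of the chase, and $\psi_F(c)$ holds.

**Lemma 12.**

1. *If $(a,c)$ is a mark, $\gamma=(\sigma,a,F,\pi)$ is a call and $c.\mathsf b_\gamma\ne\bot$, then $c.\mathsf m_\gamma\neq\bot$ and $(F,c.\mathsf b_\gamma)$ is a mark.*
2. *If $c.\mathsf t\ne\bot$, then $(a,c)$ is a mark for at most one letter $a$.*
3. *If $(\sigma,c)$ is a mark for a state $\sigma$ and $c.\mathsf t=\bot$, then $c.\mathsf p=c.\mathsf{po}=\bot$.*

*Proof.* (1) By (L2), the only path $\mathsf m_\gamma\star F$ from $c$ ends in $c.\mathsf b_\gamma$. Apply (C) to the null $c.\mathsf m_\gamma$.

(2) By (L1), two letters would put the null $c.\mathsf t$ on a cycle.

(3) By (S1), $c.\mathsf p=c.\mathsf{to}$. ∎

A set $X$ of marks is *closed* if, for every call $(\sigma,a,F,\pi)$,
$$(\sigma,c)\in X,\quad(a,c)\in X,\quad c.\pi\ne\bot\qquad\text{imply}\qquad(F,c.\pi)\in X.$$
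The pair on the right is a mark, by (S2) and Lemma 12(1). The next lemma is the only place where we need the machine to halt from all configurations.

**Lemma 13.** *There is a function $B$, independent of $\mathbb D$, such that every set $X_0$ of at most $k$ marks is contained in a closed set of at most $B(k)$ marks.*

*Proof.* **The process.** Start with $X=X_0$, and put a *head* on each state mark of $X_0$. A head on $(\sigma,c)$ *can move* if $c.\mathsf t\ne\bot$, some letter mark $(a,c)$ is in $X$, and $\delta(\sigma,a)$ is defined. By Lemma 12(2) the letter $a$ is unique.

The move adds $(F,c.\pi)$ to $X$ for every call $(\sigma,a,F,\pi)$ with $c.\pi\neq\bot$. These are at most three marks. The head goes to the state mark among them, or disappears if there is none. Heads move one at a time, in any order.

If no head can move, then $X$ is closed. Indeed, each state mark of $X$ was visited by a head. If the head left, it executed the calls for the only possible letter. If it stayed, then either no call applies or Lemma 12(3) makes all the targets $\bot$. So it remains to bound the number of moves.

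**An invariant.** Let $Z$ consist of $\bot$ and of $c$, $c.\mathsf t$ and $c.\mathsf o$ for all $c$ marked in $X_0$. Call $c$ *lettered* if the current $X$ has a letter mark on $c$. Call it *anchored* if it is lettered or belongs to $Z$. At all times:

($\ast$) If $(a,c)\in X$ for a letter $a\ne\#$, then $c.\mathsf t$ is anchored. If $(\sigma,c)\in X$ for a state $\sigma$, then $c$ and $c.\mathsf o$ are anchored.

This holds initially. Consider a move from $(\sigma,c)$.

- The new letter mark on $c.\mathsf p$ satisfies ($\ast$), since $c.\mathsf{pt}=c.\mathsf o$ is anchored.
- In an ordinary step the new state mark is on $c.\mathsf t$, which is anchored. Also $c.\mathsf{to}=c.\mathsf p$ is $\bot$ or becomes lettered.
- In a turn, each of $c.\mathsf p$ and $c.\mathsf{po}$ is $\bot$ or becomes lettered. Nothing is required of the mark with $\#$.

**The configuration of a head.** Define a word $W(c)$ from the current $X$. It is empty if $c$ is not lettered or $c.\mathsf t=\bot$. Otherwise $c$ has a unique letter $a$. Then $W(c)$ is $\#$ if $a=\#$, and $a\,W(c.\mathsf t)$ if not. Nulls lie on no cycle, so $|W(c)|\le|X|$. The *configuration* of a head on $(\sigma,c)$ is $(\sigma,W(c),W(c.\mathsf o))$.

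Call a move *exceptional* if some element of $Z$ becomes lettered for the first time. There are at most $3k$ exceptional moves.

Any other move leaves $W(c)$ unchanged for every $c$ that was anchored. Indeed, by ($\ast$) the definition of $W(c)$ inspects only anchored elements. Those among them which are not lettered are in $Z$, and they stay unlettered. In particular, the configurations of the heads which do not move are unchanged.

Now consider the head which makes a non-exceptional move from $(\sigma,c)$. The machine can make a step from its configuration, say to $(\sigma',u',v')$. Unless the head disappears, its new configuration is $(\sigma',u'',v'')$, where $u''$ is a prefix of $u'$ and $v''$ is a prefix of $v'$:

- In an ordinary step, $u''=W(c.\mathsf t)=u'$. The word $v''=W(c.\mathsf p)$ is empty or equals $a'\,W(c.\mathsf o)=v'$.
- In a turn, $u''=W(c.\mathsf p)$ is empty or equals $\square\,W(c.\mathsf o)=u'$. The word $v''=W(c.\mathsf{po})$ is empty or equals $\#=v'$.

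**Counting.** Let the *life* of a configuration be the length of the run from it, which is finite by mortality. Passing to prefixes does not increase life: a step possible from the prefixes is possible from the full words, and its result again consists of prefixes. So each non-exceptional move removes the moving head or decreases the life of its configuration.

Let $T(m)$ be the largest life of a configuration whose words have length at most $m$. From a moment when $|X|\le m$, at most $kT(m)$ moves happen before the next exceptional one. Put $m_0=k$ and $m_{i+1}=m_i+3(kT(m_i)+1)$. The process stops with $|X|\le m_{3k+1}$. ∎

### 7.2 Pruning

Fix a match of a CQ $\phi$ in $Ch(\mathbb D)$. Define four sets:

- $K_0$ is the set of nulls in the image of the match.
- $X_0$ is the set of all marks on entries of members of $K_0$.
- $X\supseteq X_0$ is the closed set given by Lemma 13.
- $K$ is the set of all nulls $c.\pi$, where $c$ is in $K_0$ or is marked in $X$, and $\pi$ is a word of at most $R$ fields. Here $R$ is the largest number of fields on a side of an equation.

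We have $|K_0|\le3|\phi|$, and lists of the chase have at most $L+1$ entries. So **$|K|$ is bounded by a function of $|\phi|$, independently of $\mathbb D$.**

Let $y=\langle y_1,\dots,y_k;d\rangle\in K$. An entry $y_i$ is *cut* if it is a null and one of the following holds:

- **(c1)** $y_i\notin K$;
- **(c2)** field $i$ is a flag $F$, and $(F,y_i)$ is a mark outside $X$;
- **(c3)** field $i$ is $\mathsf b_\gamma$ or $\mathsf m_\gamma$, for a call $\gamma=(\sigma,a,F,\pi)$ such that $(a,y)\in X$, $y.\mathsf b_\gamma\ne\bot$ and $(F,y.\mathsf b_\gamma)\notin X$.

Choose a home $h_y$ of each $y\in K$. Let $\tau$ fix constants, and define it on $K$ by induction on height:
$$\tau(y)=\langle y_1',\dots,y_k';d\rangle,\qquad y_i'=\begin{cases}h_y&\text{if }y_i\text{ is cut,}\\ \tau(y_i)&\text{otherwise.}\end{cases}$$

The map $\tau$ preserves lengths and bases. By Observation 9 it therefore preserves homes, and it preserves every path of fields which uses no cut entry.

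**Lemma 14.** *If $(F,c)\in X$ then $\psi_F(\tau(c))$.*

*Proof.* Consider paths witnessing the equations of $F$ at $c$. By the choice of $R$, none of them meets an entry cut by (c1). Equations (S1) and (L1) use no field affected by (c2) or (c3), so they are preserved.

Take an equation (S2), for $\gamma=(\sigma,a,F',\pi)$ with $(\sigma,c)\in X$. Only the entry in $\mathsf b_\gamma$ could be cut, and only by (c3). Then we would have $(a,c)\in X$, $c.\pi=c.\mathsf b_\gamma\ne\bot$ and $(F',c.\pi)\notin X$. This is impossible, since $X$ is closed.

Take an equation (L2), for $\gamma=(\sigma,a,F',\pi)$ with $(a,c)\in X$. If the condition of (c3) holds, then by Lemma 12(1) the entries in $\mathsf b_\gamma$ and $\mathsf m_\gamma$ are both cut. Both sides then lead from $\tau(c)$ to the loop $h_c$.

Otherwise, only the last entry on the path $\mathsf m_\gamma\star F'$ could be cut, by (c2). If this entry is a null, it equals $c.\mathsf b_\gamma$. Since the condition of (c3) fails, $(F',c.\mathsf b_\gamma)\in X$, and so the entry is not cut. ∎

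**Lemma 15.** *For each $y\in K$, the null $\tau(y)$ occurs in $Ch_{(L+1)|K|}(\mathbb D)$.*

*Proof.* The height of $\tau(y)$ is at most $(L+1)|K|$. By induction its entries occur in the chase. So, by Observation 8, it suffices to show that its suffixes are admissible.

For (H), each new entry either has the same homes as the old one, or is $h_y$. The loop $h_y$ is a home of itself and of every suffix.

For suffixes of length at most $L$, condition (C) depends only on length and base, so it is inherited from $y$.

Finally, let $y$ have length $L+1$ and last entry $r$. We know that $Check(r)$ holds. If $r$ is a constant or is cut, we are done. Otherwise $r\in K$, and we need $Check(\tau(r))$. For a flag $F$ take $c$ with $r\xrightarrow{F}c$ and $\psi_F(c)$. There are three cases.

- If $c$ is a constant, then $\tau(r)\xrightarrow{F}c$.
- If $(F,c)\in X$, then $\tau(r)\xrightarrow{F}\tau(c)$, and Lemma 14 applies.
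- Otherwise the entry is cut by (c2), and $F$ leads from $\tau(r)$ to a loop.

In each case $F$ leads from $\tau(r)$ to a term satisfying $\psi_F$. ∎

**End of the proof of (A).** No entry of a member of $K_0$ is cut. Case (c1) is excluded by the definition of $K$. Cases (c2) and (c3) are excluded by the definition of $X_0$ and Lemma 12(1).

An atom in the image of the match is either a fact of $\mathbb D$, or has the form $P(x,y,[x,y])$ with all its nulls in $K_0$. In the second case $\tau([x,y])=[\tau(x),\tau(y)]$. So $\tau$ turns the match into a match in $Ch_{(L+1)|K|}(\mathbb D)$ with the same answer. As $|K|$ is bounded independently of $\mathbb D$, the theory $\{\rho\}$ is BDD. This completes the proof of Theorem 1. ∎

## 8 Two rules simulate every connected BDD theory

With a second rule, and with no bound on arity, any connected BDD theory can be made hereditary.

**Theorem 2.** *Let $\mathcal T$ be a BDD theory of constant-free rules with nonempty connected bodies, possibly with several atoms in their heads. There are a connected theory $\mathcal T^\circ$ of two single-head rules over one relation, and translations $\mathbb D\mapsto\mathbb D^\circ$ and $\phi\mapsto\phi^\circ$ of linear size, such that:*

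**(A)** *$\mathcal T^\circ$ is hereditary BDD.*

**(B)** *For each instance $\mathbb D$, each connected constant-free CQ $\phi$ with at least one free variable, and each tuple $\bar a$ over $dom(\mathbb D)$,*
$$Ch(\mathcal T,\mathbb D)\models\phi(\bar a)\iff Ch(\mathcal T^\circ,\mathbb D^\circ)\models\phi^\circ(\bar a).$$
*Distances between elements of $\mathbb D$ are the same in $\mathbb D^\circ$, and the degree of $\mathbb D^\circ$ is bounded in terms of $\mathcal T$ and the degree of $\mathbb D$.*

One rule of $\mathcal T^\circ$ applies all rules of $\mathcal T$ at once and writes their heads side by side in one wide atom. The other rule rotates wide atoms. The first rule reads an atom only when all its rotations are present, so neither rule can recurse unboundedly alone. The proof is in the Appendix.

**Corollary 16.** *Some connected hereditary BDD theory of two single-head rules is not distancing.*

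*Proof.* By [1, Section 10], the following theory $\mathcal T_d$ is BDD:
$$true\Rightarrow\exists x\,R(x,x),G(x,x),\qquad \forall x\,\big(true\Rightarrow\exists z,z'\,R(x,z),G(x,z')\big),$$
$$R(x,x'),G(x,u),G(u,u')\Rightarrow\exists z\,R(u',z),G(x',z).$$
It is also shown there that, in the chase of a $G$-path of length $2^n$, the ends of the path satisfy a connected CQ with $2n+1$ atoms.

Replace each empty body by a single atom with distinct variables, containing $x$ in the second rule, in all possible ways. Entailment over nonempty instances is unchanged, so Theorem 2 applies. The ends of the path are at distance $2^n$ in $\mathbb D^\circ$ and at distance $O(n)$ in $Ch(\mathcal T^\circ,\mathbb D^\circ)$. ∎

The rule of Theorem 1, in contrast, is distancing. Send every list to its base. By (H), the terms of any atom go to constants at distance at most $2L+2$. So huge supports on bounded-degree instances do not require shortcuts in the chase. We leave open whether every BDD theory consisting of one connected single-head rule is distancing.

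## Appendix: Proof of Theorem 2

Collecting a head in one wide atom is the standard atomic decomposition, which preserves BDD [8]. Here we must also merge the rules, keep the merged body connected, and control the subsets of the theory.

### A.1 The construction

Let $\Sigma'$ be the signature of $\mathcal T$ together with a new binary relation $E$, and let $r$ be its largest arity. A *block* is a tuple $(x_1,\dots,x_r,t,(t_Q)_{Q\in\Sigma'})$. The terms $t$ and $t_Q$ are its *tags*.

A block *shows* the atom $Q(x_1,\dots,x_{arity(Q)})$ if $t=t_Q$. It is a *loop block for $d$* if all the $x_i$ equal $d$ and all its tags are equal. Let $\lceil\alpha\rceil$ be the most general block showing the atom $\alpha$, and $\lceil d\rceil$ the most general loop block for $d$. Unconstrained positions always receive fresh variables.

Let the rules of $\mathcal T$ be $\beta_i\Rightarrow\exists\bar z_i\,H_i$, for $1\le i\le m$, with disjoint variables. Pick a variable $x_i$ of each $\beta_i$ and put
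$$\beta=\beta_1\wedge\dots\wedge\beta_m\wedge E(x_1,d)\wedge\dots\wedge E(x_m,d).$$
Let $b_1,\dots,b_k$ be the following blocks:

- $\lceil\alpha\rceil$ for each atom $\alpha$ of each $H_i$;
- $\lceil E(z,d_z)\rceil$ and $\lceil d_z\rceil$ for each existential variable $z$, with $d_z$ fresh;
- one block of fresh variables, which ensures that $k\ge2$.

The only relation of $\mathcal T^\circ$ is $W$, and its arguments form $k$ blocks.

A block is *present* in a structure $\mathbb I$ if it is a block of a $W$-atom all of whose $k$ cyclic rotations of blocks are in $\mathbb I$. A term $x$ is *safe* if, for some $d$, a block showing $E(x,d)$ and a loop block for $d$ are present. Such a $d$ is then safe too. The *view* $V(\mathbb I)$ consists of the atoms which are shown by present blocks and have only safe arguments.

For a conjunction $\phi$ over $\Sigma'$, let $\phi^\circ$ be the conjunction saying that $\phi$ holds in the view. Explicitly, take the blocks $\lceil\alpha\rceil$ for the atoms $\alpha$ of $\phi$, and $\lceil E(x,d_x)\rceil$ and $\lceil d_x\rceil$ for its terms $x$. Complete each block to a $W$-atom with fresh variables, and take all rotations. In a query the new variables are existentially quantified. In an instance they become fresh constants. The claims of Theorem 2 about size, distance and degree are immediate.

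The theory $\mathcal T^\circ$ consists of two connected rules:
$$\text{(main)}\qquad\beta^\circ\Rightarrow\exists\dots\,W(b_1,\dots,b_k),$$
$$\text{(rot)}\qquad W(\bar u_1,\bar u_2,\dots,\bar u_k)\Rightarrow W(\bar u_2,\dots,\bar u_k,\bar u_1).$$
In (main), all head variables which do not occur in $\beta$ are existential.

The chase of (rot) alone stops after $k-1$ steps. The chase of (main) alone stops after one step, because each new atom has fresh tags and so its other rotations are missing. **Thus the proper subsets of $\mathcal T^\circ$ are BDD.**

### A.2 The view of the chase

Fix an instance $\mathbb I$ over $W$, and write $Ch(\mathbb I)$ for $Ch(\mathcal T^\circ,\mathbb I)$. Call the atoms created by (main) *births*, and list them as $e_1,e_2,\dots$ in order of creation. Let $\mathbb J_i$ consist of all rotations of the facts of $\mathbb I$ and of $e_1,\dots,e_i$. The birth $e_i$ comes from a match of $\beta$ in $V(\mathbb J_{i-1})$.

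All arguments of the atoms shown by $e_i$ are safe in $\mathbb J_i$. No older term becomes safe, since the $E$-atoms and loop blocks of $e_i$ begin with new nulls. Hence
$$V(\mathbb J_i)=V(\mathbb J_{i-1})\cup\{\text{atoms shown by }e_i\}.\tag{$\dagger$}$$

In a $\Sigma'$-structure, a *full loop* is an element $d$ satisfying $Q(d,\dots,d)$ for all $Q\in\Sigma'$. A *good model* is a model of $\mathcal T$ in which every element has an $E$-edge to a full loop.

**Lemma 17.** *$V(Ch(\mathbb I))$ is a good model. Every homomorphism from some $V(\mathbb J_i)$ to a good model extends to $V(Ch(\mathbb I))$.*

*Proof.* Every element of the view is safe, so it has an edge to a full loop. Take a match of some $\beta_j$ in the view, and let $d$ witness that the value of $x_j$ is safe. Sending all other variables of $\beta$ to $d$ gives a match of $\beta$. The resulting birth shows $H_j$.

For the second claim, extend the homomorphism one birth at a time, using ($\dagger$). A good model provides witnesses for the variables $z$ and full loops for the variables $d_z$. ∎

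**Proof of claim (B).** The right-hand side says that $\phi(\bar a)$ holds in $V(Ch(\mathbb D^\circ))$. This is a model of $\mathcal T$ containing $\mathbb D$, which gives the implication from left to right.

Conversely, attach by an $E$-edge a private full loop to each element of $Ch(\mathcal T,\mathbb D)$. The bodies of $\mathcal T$ are connected and do not use $E$, so the result is a good model. It contains a copy of $V(\mathbb D^\circ)$, so by Lemma 17 it satisfies $\phi(\bar a)$. Since $\phi$ is connected, does not use $E$, and has a variable mapped into $\mathbb D$, the match avoids the attached loops. ∎

### A.3 The theory $\mathcal T^\circ$ is BDD

In this subsection, *bounded* means bounded independently of $\mathbb I$.

**Lemma 18.** *Let $G\subseteq V(Ch(\mathbb I))$ be finite and let $i\geq 0$. There is $G'\subseteq V(\mathbb J_i)$, of size bounded in terms of $|G|$, with the following property. It contains all terms of $G$ that occur in $\mathbb J_i$, and for every homomorphism $\eta$ from $G'$ to a good model, some homomorphism from $G$ to that model agrees with $\eta$ on these terms.*

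*Proof.* Assume $G\neq\emptyset$. Then $A=V(\mathbb J_i)$ is nonempty, since otherwise (main) never fires. Terms of $G$ that occur in $\mathbb J_i$ are already safe there, so they occur in $A$.

Treat $A$ as an instance, and attach a private full loop to each new null of $Ch(\mathcal T,A)$. This is a good model. By Lemma 17 there is a homomorphism $\theta$ from $G$ into it which fixes the terms of $A$.

Let $G_0=\theta(G)\cap Ch(\mathcal T,A)$, viewed as a CQ whose free variables are its terms from $A$. The theory $\mathcal T$ is BDD and derives no $E$-atoms, so $G_0$ has a support $G'\subseteq A$ of bounded size. Enlarge $G'$ so that it is nonempty and contains each term of $A$ occurring in $\theta(G)$.

A homomorphism $\eta$ from $G'$ to a good model extends to $Ch(\mathcal T,G')$. This yields a homomorphism on $G_0$ which agrees with $\eta$ on the terms of $A$. The remaining atoms of $\theta(G)$ are atoms of attached loops and edges from nulls $z$ to their loops. Map $z$ anywhere if it is not yet mapped, and map its loop to a full loop reached by an $E$-edge from the image of $z$. Finally, compose with $\theta$. ∎

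**Lemma 19.** *Let $S$ be a finite set of births and let $G\subseteq V(Ch(\mathbb I))$ be finite. There are $\mathbb I'\subseteq\mathbb I$, of size bounded in terms of $|S|$ and $|G|$, and a map which fixes constants, sends $S$ into $Ch(\mathbb I')$, and sends $G$ into $V(Ch(\mathbb I'))$.*

*Proof.* We use induction on $|S|$, for all $G$ at once.

If $S=\emptyset$, take $G'$ from Lemma 18 for $i=0$. Each atom of $G'$ is in the view because of at most $2r+1$ facts of $\mathbb I$. Let $\mathbb I'$ consist of these facts. The identity maps $G'$ into the good model $V(Ch(\mathbb I'))$, and Lemma 18 gives the required map.

Otherwise let $e_i$ be the latest birth in $S$, and take $G'$ from Lemma 18 for this $i$. Let $G''$ consist of $G'\cap V(\mathbb J_{i-1})$ and of the image of the match of $\beta$ which created $e_i$. The induction hypothesis for $S\setminus\{e_i\}$ and $G''$ gives $\mathbb I'$ and a map $\eta$, defined only on terms of $\mathbb J_{i-1}$.

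Under $\eta$ the match of $\beta$ becomes a match in $V(Ch(\mathbb I'))$, so (main) creates a birth $e'$ from it. Extend $\eta$ by sending the new nulls of $e_i$ to the corresponding nulls of $e'$. Now $\eta$ sends $S$ into $Ch(\mathbb I')$. By ($\dagger$) it sends $G'$ into $V(Ch(\mathbb I'))$.

Lemma 18 gives a homomorphism on $G$ which agrees with $\eta$ on the terms from $\mathbb J_i$. All terms of $S$ are in $\mathbb J_i$, so the two maps can be combined. ∎

The image of a match of a CQ $\phi$ in $Ch(\mathbb I)$ consists of rotations of at most $|\phi|$ facts of $\mathbb I$ and of at most $|\phi|$ births. Apply Lemma 19 to these births, with $G=\emptyset$, and add these facts to $\mathbb I'$. The result is a support of bounded size. By Observation 1 the theory $\mathcal T^\circ$ is BDD, which completes the proof of Theorem 2. ∎
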